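# Collision Counting with a Correlated Base of Hash Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collision Counting LSH (C2LSH) stores every object in $m$ hash tables and treats two objects as close when they share a bucket in at least $l$ of them. Its hash functions are drawn independently. We ask how small $m$ can be when they are drawn jointly.

Suppose that each pair of points of Euclidean space at distance at most $R$, or more than $cR$, may be misclassified with probability at most $\delta$, and let $L=\ln(1/\delta)$. Independent draws from any one family need $\Omega(L/\log c)$ tables. We construct a correlated base of
$$O\big(L/\sqrt c+\sqrt{L\log 2T}\big)$$
tables that works in every dimension and supports virtual rehashing over $T$ radii. Conversely, in high dimension every base needs $\Omega(L/(c^{2/3}\log^{5/3}c))$ tables. For fixed $T$ and $\delta\to0$, correlation therefore saves a power of $c$, with an exponent between $1/2$ and $2/3$. When near and far collision numbers must differ by a sufficiently large margin, we determine the optimal $m$ up to a constant factor.

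**Keywords:** Locality Sensitive Hashing, Collision Counting, Virtual Rehashing, Lower Bounds

## 1. INTRODUCTION

Locality-Sensitive Hashing (LSH) finds approximate nearest neighbors through hash functions under which close objects tend to collide. The classical scheme accepts a candidate after one collision, and it needs polynomially many tables. Gan, Feng, Fang and Ng [8] showed that logarithmically many are enough if collisions are counted. Their C2LSH method draws a *base* of $m$ functions and calls an object *frequent* when it collides with the query at least $l$ times. Merging buckets, which they call *virtual rehashing*, lets the same tables serve all search radii.

The base cardinality $m$ is both the number of index entries per object and the number of buckets a query reads at each radius. In [8] it comes from Hoeffding's inequality, because the functions are independent. The index and the counting rule, however, make no use of independence. This raises our question: *how many tables does collision counting need if the base is designed as a whole?*

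Let $c$ be the approximation ratio and $T$ the number of radii. Let $\delta$ bound the probability of each kind of error on each pair, and put
$$L=\ln(1/\delta),\qquad D=L/\ln c .$$
For schemes that work in Euclidean space of any dimension, we prove the following.

| Base | Number of tables |
|---|---|
| Independent draws from one family | $\Omega(D)$ (Observation 1) |
| Correlated, upper bound | $O(L/\sqrt c+\sqrt{L\log 2T})$ (Theorem 1) |
| Correlated, lower bound | $\Omega(\sqrt D+D/(c\ln c)^{2/3})$ (Theorems 2 and 3) |
| Correlated, with margin $g\ge D/c^{1-\gamma}$ and $T\le c^g$ | $\Theta(g+\sqrt{gD})$ (Theorem 2) |

The *margin* is the required difference between near and far collision numbers, and $\gamma\in(0,1)$ is any constant.

The construction rests on a distinction between two sources of error. A hash function that projects the data and then cuts it into cells can fail because the projection distorts a distance, or because an object lies near a cell boundary. A projection of dimension about $c$ makes the first failure exponentially rare in $c$. The second remains common, but each object can detect it by itself.

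We therefore draw a large pool of functions and let each object choose which ones to use. A pool of about $L$ functions offers every object enough good choices, while a close pair needs only about $L/c$ good functions in common. Subsets of size $L/\sqrt c$ can overlap by this much. The main work is to guarantee the overlap when objects choose separately, and to pack the chosen functions into a common set of tables.

For the lower bound of Theorem 3, we turn a base that is too small into a map of $\mathbb R^d$ that moves points only slightly but shrinks volume throughout a large ball. No such map exists.

Our results concern the number of tables, not the query time. The constants are very large, and we report no experiments. For ordinary counting, with margin one, we do not close the gap between the exponents $1/2$ and $2/3$.

Section 2 fixes the model and Section 3 describes the correlated base. Section 4 contains its analysis and the lower bounds. Sections 5 and 6 cover related work and conclusions.

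## 2. PRELIMINARIES

### 2.1 Problem Settings

Let $B(x,r)$ be the closed Euclidean ball of radius $r$ around $x$. Throughout, $c\ge2$ is an integer, $\delta\le1/e$, and the radius $R$ ranges over $\{1,c,\dots,c^{T-1}\}$.

A family of maps $h^R$ from $\mathbb R^d$ to arbitrary sets is *nested* if $h^R(x)=h^R(y)$ implies $h^{R'}(x)=h^{R'}(y)$ for all $R'\ge R$. Each bucket is then a union of buckets of the previous level, so one physical table serves all radii. A *base* of cardinality $m$ consists of $m$ nested families $h_1^R,\dots,h_m^R$. Its *collision number* is
$$\#_R(x,y)=|\{j: h_j^R(x)=h_j^R(y)\}| .$$

**Definition 1.** A *scheme* is a probability distribution over bases of cardinality $m$, together with an integer threshold $l$. It has *error* $\delta$ and integer *margin* $g\ge1$ if, for all $R$, $x$ and $y$:

- $\mathcal P_1$: if $\|x-y\|\le R$, then $\Pr[\#_R(x,y)<l]\le\delta$;
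- $\mathcal P_2$: if $\|x-y\|>cR$, then $\Pr[\#_R(x,y)>l-g]\le\delta$.

We write $m^*=m^*(c,\delta,g,T)$ for the least $m$ for which such a scheme exists in every dimension.

Ordinary collision counting is the case $g=1$. The two properties force $g\le l\le m$.

### 2.2 The C2LSH Method

C2LSH uses independent functions of the form $h^R(x)=\lfloor(a\cdot x+u)/R\rfloor$, derived from those of Datar et al. [7]. Here $a$ is standard Gaussian, and we may take $u$ uniform in $[0,c^{T-1})$. For $c\ge2$, the near and far collision probabilities differ by at least an absolute constant. Hoeffding's inequality then gives, as in [8, Lemma 1],
$$m^*=O(g+L). \tag{1}$$
A better family can improve on $L$ by only a logarithmic factor in $c$.

**Observation 1.** *If the $m$ functions of a scheme are independent and identically distributed, then $m\ge L/\ln(2c+2)$.*

PROOF. Place $x_0,\dots,x_{c+1}$ on a line at unit spacing, and let $R=1$. If one function separates $x_0$ from $x_{c+1}$ with probability at most $1/2$, this far pair collides $m$ times with probability at least $2^{-m}$. Otherwise some consecutive pair is separated with probability at least $1/(2c+2)$, and it has no collision with probability at least $(2c+2)^{-m}$. Either way $\delta\ge(2c+2)^{-m}$. □

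## 3. A CORRELATED BASE

### 3.1 Tests and Safe Objects

The functions in our pool are called *tests*. A test is a Gaussian projection followed by ball carving, as in Andoni and Indyk [2]. An object is *safe* when its projection is far from all cell boundaries.

**LEMMA 1.** *Let $b\ge1$ be an integer, $0<\eta\le1/2$ and $c\ge32b/\eta^3$. There is a random nested family $f^R$, with a random set of safe points for each $R$, such that for all $R,x,y$:*

*(a) $\Pr[x\text{ is unsafe at }R]\le\eta$;*

*(b) if $\|x-y\|\le R$, then $\Pr[f^R(x)\ne f^R(y)\text{ although }x\text{ or }y\text{ is safe at }R]\le\eta^b$;*

*(c) if $\|x-y\|>cR$, then $\Pr[f^R(x)=f^R(y)]\le\eta^b$.*

PROOF. See Appendix A. □

A test is *faulty* for $(x,y,R)$ if the event in (b) or (c) occurs.

### 3.2 Table Layout

Fix an integer $q\ge1$ and a positive multiple $w$ of 8, and let $m=2^{14}qw$. An *item* is a pair $(a,s)$ with $a\in\mathbb Z_q$ and $0\le s\le s_{\max}=\lfloor\log_2 5q\rfloor$. The item $(a,s)$ has $w2^s$ *slots*.

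**LEMMA 2.** *The slots can be assigned to the $m$ tables so that the following holds. From any set of items with at most $5qw$ slots in total, one can select $7/8$ of the slots of each item, with all selected slots in different tables.*

PROOF. Assign the slots independently and uniformly. Consider a set of items with $wn$ slots, where $1\le n\le5q$. If they occupy fewer than $7wn/8$ tables, then at least $wn/8$ slots repeat the table of an earlier slot. This has probability at most
$$2^{wn}(wn/m)^{wn/8}=\Big(\frac n{64q}\Big)^{wn/8}\le\Big(\frac n{64q}\Big)^n .$$
The set is determined by the $q$ numbers $n_a=\sum 2^s$, where the sum runs over its items $(a,s)$. These numbers add up to $n$, so there are at most $\binom{n+q-1}{n}\le(6eq/n)^n$ such sets.

Since $\sum_{n\ge1}(6e/64)^n<1$, there is an assignment under which every such set occupies at least $7wn/8$ tables. Now apply Hall's theorem, with each item $(a,s)$ replaced by $7w2^s/8$ copies. □

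We fix this assignment, and one selection for each admissible set of items.

### 3.3 Hashing an Object

The elements of $\mathbb Z_q$ are called *teams*. An *edge* is an unordered pair $e=\{\tau,\tau'\}$ of teams, where $\tau=\tau'$ is allowed. Its *class* is $a(e)=\tau+\tau'$. There are at most $q^2$ edges, and each team lies on exactly one edge of each class.

For every edge $e$ and every $s\le s_{\max}$, draw a *block* $(e,s)$ of $w2^s$ tests, one for each slot of the item $(a(e),s)$. All tests are independent and use $b=q^2$. A test belongs to the table of its slot. The total number of tests is less than $10q^3w$.

An object $x$ *trusts* a block if, at every radius, it is safe for at least $3/4$ of the tests in that block. It is hashed in four steps.

1. For each edge $e$, let $s_e(x)$ be the least $s$ such that $x$ trusts $(e,s)$, or $s_{\max}+1$ if there is none. Put $Y_e=2^{s_e(x)}-1$. If $\sum_eY_e>q^2$, then $x$ *overflows*: it selects no test and goes to Step 4.
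2. Let $\tau(x)$ be the first team that minimizes $\sum_{e\ni\tau}Y_e$.
3. Take the blocks $(e,s)$ with $e\ni\tau(x)$ and $s\le s_e(x)$. Apply Lemma 2 to their items, and thereby select $7/8$ of the tests in each block.
4. If table $j$ contains a selected test $f$, let $h_j^R(x)=(\text{name of }f,\ f^R(x))$. Otherwise give $x$ a private bucket in table $j$ at all radii.

To see that Step 3 is valid, note that each edge contains at most two teams. The chosen team therefore has $\sum_{e\ni\tau(x)}Y_e\le2q$, and in particular $s_e(x)\le s_{\max}$ on its edges. These edges have distinct classes, so the blocks have distinct items. The number of slots involved is
$$w\sum_{e\ni\tau(x)}(2Y_e+1)\le5qw .$$

The selection depends on $x$ and the tests, but not on $R$ or on other objects. Hence every $h_j^R$ is nested, and the base is independent of the data.

## 4. THEORETICAL ANALYSIS

### 4.1 Upper Bound on Base Cardinality

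**LEMMA 3.** *Let $\eta\le2^{-16}$, $c\ge32q^2/\eta^3$ and $T\le\eta^{-w/16}$. With threshold $l=3w/8$, the scheme of Section 3 has margin $w/4$ and error at most $3\eta^{q^2w/16}$.*

PROOF. Write $\delta_0=\eta^{q^2w/16}$, and fix $x$, $y$ and $R$.

*Overflow.* The probability that $x$ does not trust a given block of $n\ge w$ tests is at most $T\,2^n\eta^{n/4}\le\eta^{n/8}$. Blocks are independent, so the variables $Y_e$ are independent and $\Pr[Y_e\ge i]\le\eta^{wi/8}$.

If $x$ overflows, there are integers $i_e\ge0$ with sum $q^2$ such that $Y_e\ge i_e$ for all $e$. There are at most $4^{q^2}$ such vectors. The probability of overflow is thus at most $4^{q^2}\eta^{q^2w/8}\le\delta_0$.

*Faulty tests.* The probability that at least $w/8$ tests are faulty for $(x,y,R)$ is at most
$$\binom{10q^3w}{w/8}\eta^{q^2w/8}\le\big(80e\,q^3\eta^{q^2}\big)^{w/8}\le\delta_0,$$
because $80e\,q^3\le2^{8q^2}\le\eta^{-q^2/2}$.

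Assume from now on that neither object overflows and that fewer than $w/8$ tests are faulty.

*Far pairs.* If $\|x-y\|>cR$, each collision comes from a different faulty test. Hence $\#_R(x,y)<w/8=l-w/4$.

*Near pairs.* Let $\|x-y\|\le R$ and $e=\{\tau(x),\tau(y)\}$. By symmetry assume $s=s_e(x)\le s_e(y)$. Both objects take the block $(e,s)$, and $x$ trusts it. At least a fraction $1-\frac14-\frac18-\frac18=\frac12$ of its tests are therefore safe for $x$ at $R$ and selected by both objects. These tests lie in different tables, and each gives a collision unless it is faulty. Hence $\#_R(x,y)>w/2-w/8=l$. □

**THEOREM 1.** *For all $c,\delta,g,T$,*
$$m^*=O\Big(g+\sqrt{L\,(g+\ln T+L/c)}\Big).$$
*In particular, $m^*=O(L/\sqrt c+\sqrt{L\ln 2T})$ when $g=1$.*

PROOF. For $c<2^{53}$ this follows from (1). Otherwise let $\eta=2^{-16}$, and let $w$ be the least multiple of 8 with
$$w\ge\max\{4g,\ \log_2T,\ 2^{57}L/c\}.$$
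If $w>L$, the claim again follows from (1). If $w\le L$, put $q=\lceil2\sqrt{L/w}\rceil$. Then $q^2\le16L/w\le c/2^{53}$, so Lemma 3 applies. The error is at most $3\cdot2^{-4L}\le\delta$, and $m=2^{14}qw=O(\sqrt{wL})$. □

### 4.2 From a Scheme to a Fixed Base

The lower bounds use only the radius $R=1$, which we now omit from the notation. Let $W=B(0,11c)\subset\mathbb R^d$, and let $X$ be a maximal $\frac14$-separated subset of $W$. Comparing volumes gives $|X|\le(88c+1)^d\le c^{8d}$.

Call a base *exact* if it makes neither kind of error of Definition 1 on any pair from $X$. A union bound gives the following.

**Observation 2.** *If $d=\lfloor D/17\rfloor\ge1$, then a scheme on $\mathbb R^d$ with error $\delta=c^{-D}$ produces an exact base with positive probability.*

Given an exact base, redefine it on $\mathbb R^d$ by giving each point the hash values of its nearest point in $X$, with ties broken in a fixed order. There are now finitely many buckets, all of them Borel sets. We regard buckets of different tables as different, so each point lies in exactly $m$ buckets. For $y,z\in W$,
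$$\|y-z\|\le\tfrac12\ \Longrightarrow\ \#(y,z)\ge l, \tag{2}$$
$$\|y-z\|>c+\tfrac12\ \Longrightarrow\ \#(y,z)\le l-g. \tag{3}$$

### 4.3 Base Cardinality vs Margin

**LEMMA 4.** *An exact base satisfies $m\ge\sqrt{gd}/2$.*

PROOF. For $\|x\|=c$ and a bucket $C$, let $F(x)_C$ be the fraction of the volume of $B(x,\frac14)$ that lies in $C$. The vector $F(x)$ is continuous in $x$, and its entries sum to $m$. The inner product $\langle F(x),F(x')\rangle$ is the mean collision number between the two balls. So (2) and (3) give
$$\|F(x)-F(-x)\|^2\ge 2l-2(l-g)=2g. \tag{4}$$

Let $\varepsilon=g/(2m)$. Split $F=F'+F''$, where $F''=\min(F,\varepsilon)$ entrywise. Then $\|F''(x)\|^2\le\varepsilon m=g/2$, and $F'(x)$ has at most $k=\lfloor2m^2/g\rfloor$ nonzero entries. A Vandermonde matrix $V$ with $2k$ rows is injective on such vectors.

Suppose $2k\le d-1$. The Borsuk–Ulam theorem states that a continuous map from $S^{d-1}$ to $\mathbb R^{d-1}$ identifies some antipodal pair. Applied to $VF'$, it gives an $x$ with $F'(x)=F'(-x)$. Since $F''$ is nonnegative,
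$$\|F(x)-F(-x)\|^2\le\|F''(x)\|^2+\|F''(-x)\|^2\le g,$$
which contradicts (4). Hence $d\le2k\le4m^2/g$. □

**THEOREM 2.** *For all parameters, $m^*=\Omega(g+\sqrt{gD})$. If $0<\gamma<1$, $g\ge D/c^{1-\gamma}$ and $T\le c^g$, then*
$$m^*=\Theta\big(g+\sqrt{gD}\big),$$
*with constants that depend only on $\gamma$.*

PROOF. The lower bound follows from $m\ge g$, Observation 2 and Lemma 4.

For the upper bound, take
$$\eta=c^{-\gamma/6},\qquad q=\lceil\sqrt{D/g}\rceil,\qquad w=8g\lceil24/\gamma\rceil .$$
Then $32q^2/\eta^3\le128c^{1-\gamma/2}$ and $\eta^{w/16}\le c^{-2g}$. So Lemma 3 applies once $c$ exceeds a constant that depends on $\gamma$. The error is at most $3c^{-2gq^2}\le c^{-D}=\delta$, and $m=O_\gamma(g+\sqrt{gD})$. For smaller $c$, the hypothesis gives $L=O_\gamma(g)$, and (1) suffices. □

### 4.4 Base Cardinality vs Approximation Ratio

For $g=1$, Theorem 2 leaves open whether about $\sqrt L$ tables could suffice at a fixed $c$. We now show that the number must be linear in $L$, with a coefficient of at least about $c^{-2/3}$.

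The first step is that a small base must accept typical pairs at distance about $\sqrt{d/m}$, and must do so at every location. We use Gaussian concentration in the following form [12]: if $\mu=N(x,\sigma^2I)$ and the Borel sets $A,A'$ are at distance at least $r$, then $\mu(A)\mu(A')\le e^{-r^2/(4\sigma^2)}$.

**LEMMA 5.** *Consider an exact base with $m\le M$, and let $\sigma^2=1/(160M)$. For any $x$, if $y$ and $z$ are drawn independently from $\mu_x=N(x,\sigma^2I)$, then*
$$\Pr[y,z\in W\text{ and }\#(y,z)<l]\le10^{-3}.$$

PROOF. Color each bucket red or blue, independently and uniformly. For a set $J$ of more than $m-l$ tables, let $A_J$ be the set of points of $W$ whose buckets in $J$ are all red. Define $A'_J$ in the same way with blue.

A pair in $A_J\times A'_J$ has fewer than $l$ collisions. By (2) the two sets are at distance at least $\frac12$, so $\mu_x(A_J)\mu_x(A'_J)\le e^{-10M}$.

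Conversely, a fixed pair in $W$ with fewer than $l$ collisions lies in some $A_J\times A'_J$ with probability at least $4^{-m}$ over the coloring. There are at most $2^m$ sets $J$. The probability in the statement is therefore at most $8^me^{-10M}\le8e^{-10}<10^{-3}$. □

The second step treats heavy and light buckets separately. Few buckets are heavy under $\mu_x$, so their masses respond to a movement of $x$ in only a few directions. The light buckets shared by $y$ and $z$ have little entropy, so they respond only weakly. Yet the shared buckets together locate $x$ to within $O(c)$. We show that these facts are incompatible.

**LEMMA 6.** *Let $\alpha=10^{-4}$. There is an absolute constant $c_0$ such that, for $c\ge c_0$, every exact base satisfies $m>\alpha d/(c\ln c)^{2/3}$.*

PROOF. Put
$$M=\frac{\alpha d}{(c\ln c)^{2/3}},\qquad k=\frac{\alpha d}{\ln c},\qquad \varepsilon=\frac Mk=\frac{(\ln c)^{1/3}}{c^{2/3}},$$
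and suppose that $m\le M$. Let $\sigma$ and $\mu_x$ be as in Lemma 5. Choose the integer $c_0\ge16$ so that $c\ge c_0$ implies
$$\frac1c\le\varepsilon\le\frac1{10},\qquad \frac{\sigma^2d}{c^2}=\frac{(c\ln c)^{2/3}}{160\alpha c^2}\le10^{-3}.$$
Since $M\ge m\ge1$, we have $k\ge10$.

**Step 1: heavy and light buckets.** Let $\theta(u)$ equal $0$ for $u\le\varepsilon$, equal $1$ for $u\ge2\varepsilon$, and equal $\sin^2\frac{\pi(u-\varepsilon)}{2\varepsilon}$ in between. This function is $C^1$, and $(\theta')^2=(\pi/\varepsilon)^2\theta(1-\theta)$.

At a location $x$, form a random set $H$ of buckets by including each bucket $C$ independently with probability $\theta_C=\theta(\mu_x(C))$. The masses $\mu_x(C)$ sum to $m$, so at most $k$ of them exceed $\varepsilon$. Thus $|H|\le k$.

Independently draw $y,z\sim\mu_x$, and let $S$ be the set of buckets outside $H$ that contain both points. Denote the resulting laws by $P_x(H)$ and $P_x(S\mid H)$. Both are $C^1$ in $x$.

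For each set $U$ of at least $l$ buckets with a common point in $W$, fix one such point and call it the *anchor* of $U$. Let $\mathcal A(H,S)$ consist of the anchors of the sets $S\cup H'$ with $H'\subseteq H$, whenever they exist. It has at most $2^k$ elements, and it depends only on $H$ and $S$.

Let $\|x\|\le10c$. By Lemma 5 and Markov's inequality, with probability at least $0.997$ we have $y,z\in B(x,c)$ and $\#(y,z)\ge l$. In that case the set of all buckets shared by $y$ and $z$ has an anchor in $\mathcal A(H,S)$. By (3), this anchor is within $2c$ of $y$. Hence
$$\Pr[\mathcal A(H,S)\cap B(x,3c)\ne\emptyset]\ge0.997. \tag{5}$$

**Step 2: moving toward the anchors.** Fix $H$ and $S$. For $a\in\mathcal A(H,S)$ define
$$\lambda_a=Z^{-1}e^{-k\|a-x\|^2/(2c^2)},\qquad\lambda_0=Z^{-1}e^{-8k},$$
where $Z$ is chosen so that $\lambda_0+\sum_a\lambda_a=1$. Let
$$v=v(x;H,S)=\sum_a\lambda_a(a-x).$$
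Since $Z\ge e^{-8k}$, we have $k\|a-x\|^2/(2c^2)\le8k+\ln(1/\lambda_a)$. The entropy of the weights is at most $\ln(2^k+1)\le k$. Therefore
$$\sum_a\lambda_a\|a-x\|^2\le18c^2,\qquad\text{and so}\qquad\|v\|\le5c. \tag{6}$$
Write $\partial$ for the Jacobian matrix with respect to $x$. Differentiation gives
$$I+\partial v=\lambda_0I+\frac k{c^2}\Big(\sum_a\lambda_a(a-x)(a-x)^\top-vv^\top\Big). \tag{7}$$
The bracket is a covariance matrix. So (7) is positive semidefinite, and its trace is at most $\lambda_0d+18k$. If some anchor lies within $3c$ of $x$, then $\lambda_0\le e^{-3.5k}\le10^{-3}$.

Now define the $C^1$ map
$$\Phi(x)=x+\sum_{H,S}P_x(H)\,P_x(S\mid H)\,v(x;H,S).$$
By (6), $\|\Phi(x)-x\|\le5c$ for all $x$.

**Step 3: the derivative.** Fix $x$ with $\|x\|\le10c$. Write $\partial\Phi=J_1+J_2+J_3$, where $J_1=\mathbb E[I+\partial v]$, the term $J_2$ comes from differentiating $P_x(S\mid H)$, and $J_3$ comes from differentiating $P_x(H)$. Outcomes of probability zero contribute nothing, because a nonnegative $C^1$ function has zero gradient wherever it vanishes. Let $\|\cdot\|_*$ denote the sum of the singular values.

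*The term $J_1$.* It is positive semidefinite, so (5) and (7) give
$$\|J_1\|_*\le0.004d+18k\le0.006d .$$

*The term $J_2$.* Fix $H$. Then $p=P_x(S\mid H)$ is the probability of a fixed set $E$ of pairs $(y,z)$, and
$$\nabla p=\frac{\sqrt2}\sigma\,\mathbb E[\xi\,\mathbf 1_E],\qquad \xi=\frac{y+z-2x}{\sqrt2\,\sigma}\sim N(0,I).$$
For a unit vector $u$ and $t>0$, Jensen's inequality gives $\exp(t\,\mathbb E[\langle\xi,u\rangle\mid E])\le e^{t^2/2}/p$. Optimizing over $t$ yields $\|\nabla p\|\le(2/\sigma)\,p\sqrt{\ln(1/p)}$. Summing over $S$ and applying Jensen's inequality again,
$$\sum_S\|\nabla P_x(S\mid H)\|\le(2/\sigma)\sqrt{\mathrm{Ent}},$$
where $\mathrm{Ent}$ is the entropy of $S$ for this $H$.

Every bucket $C\notin H$ has mass $\mu_x(C)<2\varepsilon$, and it belongs to $S$ with probability $\mu_x(C)^2$. Entropy is subadditive, and $t\ln(e/t^2)$ increases on $(0,2\varepsilon]$. Hence
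$$\mathrm{Ent}\le\sum_{C\notin H}\mu_x(C)^2\ln\frac e{\mu_x(C)^2}\le2M\varepsilon\ln\frac e{4\varepsilon^2}\le4M\varepsilon\ln c .$$
Combining this with (6) and the identity $cM\sqrt{\varepsilon\ln c}=\alpha d$, we obtain
$$\|J_2\|_*\le20\sqrt{160}\;cM\sqrt{\varepsilon\ln c}\le0.026d .$$

*The term $J_3$.* We have
$$\nabla P_x(H)=P_x(H)\sum_{C:\,0<\theta_C<1}\frac{\mathbf 1[C\in H]-\theta_C}{\theta_C(1-\theta_C)}\,\nabla\theta_C .$$
The same set of at most $k$ vectors $\nabla\theta_C$ appears for every $H$. So $J_3$ has rank at most $k$.

For random $H$, the summands are independent and centered. Also $\|\nabla\mu_x(C)\|\le1/\sigma$. The Cauchy–Schwarz inequality therefore gives
$$\sum_H\|\nabla P_x(H)\|\le\Big(\sum_{C:\,0<\theta_C<1}\frac{\|\nabla\theta_C\|^2}{\theta_C(1-\theta_C)}\Big)^{1/2}\le\frac{\pi\sqrt k}{\varepsilon\sigma}.$$
By (6) and $1/\varepsilon\le c$, it follows that $\|J_3\|_*\le200c^2\sqrt{kM}\le c^2d$.

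**Step 4: volume.** Let $r=\lfloor k\rfloor$, so that $1\le r\le d/2$. The singular values $s_1\ge\dots\ge s_d$ of $\partial\Phi$ sum to at most $2c^2d$. Since $J_3$ has rank at most $r$, Weyl's inequality gives $s_{i+r}(\partial\Phi)\le s_i(J_1+J_2)$. The smallest $d-r$ singular values thus sum to at most $0.032d\le d/16$. Apply the AM–GM inequality to the two groups:
$$|\det\partial\Phi|\le\Big(\frac{2c^2d}r\Big)^r8^{-(d-r)}=8^{-d}(16c^2)^r\Big(\frac dr\Big)^r\le8^{-d}e^{3\alpha d}e^{d/e}<4^{-d}.$$
This holds throughout $B(0,10c)$. The image of that ball therefore has volume at most that of $B(0,2.5c)$.

On the other hand, for $u\in B(0,5c)$ the map $x\mapsto u+x-\Phi(x)$ sends $B(0,10c)$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(x)=u$. So the image contains $B(0,5c)$, a contradiction. □

**THEOREM 3.** *For all parameters,*
$$m^*=\Omega\Big(\frac{D}{(c\ln c)^{2/3}}\Big)=\Omega\Big(\frac{L}{c^{2/3}\ln^{5/3}c}\Big).$$

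PROOF. For $c\ge c_0$, combine Observation 2 with Lemma 6. If $D<17$, the bound $m\ge1$ suffices instead. For $c<c_0$, a scheme for ratio $c$ is also a scheme for ratio $c_0$ at radius 1, and only the constant changes. □

### 4.5 Space Complexity for n Objects

**COROLLARY 1.** *Let $n\ge2$ and $g=1$.*

*(a) For $T\le n$, there is a data-independent scheme with*
$$m=O\big(\log n/\sqrt c+\sqrt{\log n\,\log2T}\big)$$
*that, on any fixed set of $n$ points, classifies all near and far pairs correctly at all $T$ radii with probability at least $1-1/n$.*

*(b) On some set of at most $n$ points, every base that classifies all near and far pairs correctly at radius 1, even a base chosen with knowledge of the points, has*
$$m=\Omega\big(\sqrt{\log_cn}+\log_cn/(c\ln c)^{2/3}\big).$$

PROOF. For (a), use Theorem 1 with $\delta=1/(n^3T)$ and a union bound. For (b), we may assume $c\ge c_0$ as before, and $n\ge c^8$ since the bound is otherwise constant. Apply Lemmas 4 and 6 to the set $X$ in dimension $d=\lfloor\frac18\log_cn\rfloor$. □

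On the event in (a), consider a query among the $n$ points whose nearest other point is at distance $r^*\in[1,c^{T-1}]$. Some other point becomes frequent at a radius $R<cr^*$, and every point frequent at that radius is within $cR$. Virtual rehashing therefore returns a $c^2$-approximate nearest neighbor without verifying any candidate.

## 5. RELATED WORK

C2LSH [8] and its query-aware successor QALSH [10] both draw their functions independently. Correlated functions have been used to remove false negatives by Pagh [14] and Ahle [1]. Christiani [6] reuses functions across tables to save evaluations. Those schemes accept after one collision. With threshold one, the lower bound of O'Donnell, Wu and Zhou [13] forces a number of tables polynomial in $1/\delta$ at every fixed $c$.

The closest results concern tree covers. Petruschka, Petruschka and Tzalik [15] turn a Ramsey cover with $k$ trees into an ordinary cover with $O(\sqrt k)$ trees, by letting each point choose which tree to use in each position. Their distortion for general metrics is $n^{O(1/k^2)}\log n$ with $k$ trees. Chen, Huang, Tan and Xu [5] show by equivariant topology that this exponent has the right order. The square root in Theorem 2 is the same phenomenon, and Lemma 4 is a relative of their averaging argument. Those works require each pair to be served by a single tree. We allow any threshold and buckets of any diameter, and we obtain the dependence on $c$ when $c$ is fixed and $n$ grows. To our knowledge, Theorems 1 and 3 have no counterpart there.

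Several ingredients are borrowed. The tests follow [2], with the ball carving of Charikar et al. [4]. Teams and edges form a square-root quorum system in the sense of Maekawa [11]. Lemma 2 adapts the expander-based replication of Upfal and Wigderson [16]. The random coloring in Lemma 5 is familiar from sparse set disjointness [9]. Bounding the Jacobian of a barycenter map, as in Lemma 6, is an idea of Besson, Courtois and Gallot [3].

Our lower bounds concern bases in which an object and a query each occupy one bucket per table. They do not cover multi-probe search, query-centered buckets, or general nearest neighbor structures.

## 6. CONCLUSION

When both error probabilities must be small, independent draws are not the best way to build a base for collision counting. A correlated base reduces the number of tables by a power of the approximation ratio, while keeping virtual rehashing and independence from the dimension. With a sufficiently large margin, our construction is optimal up to a constant factor. With margin one, the best exponent lies between $1/2$ and $2/3$. Its exact value remains open, as does the need for the dependence on $T$.

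## APPENDIX

### A. PROOF OF LEMMA 1

Let $\Pi$ be a $b\times d$ matrix with independent $N(0,1/b)$ entries. For a unit vector $u$, the Chernoff bound for the chi-square distribution shows that $(te^{1-t})^{b/2}$ bounds $\Pr[\|\Pi u\|^2\ge t]$ when $t>1$, and bounds $\Pr[\|\Pi u\|^2\le t]$ when $t<1$. Since $te^{1-t}\le\min(4/t,4t)$,
$$\Pr[\|\Pi u\|\ge2/\eta]\le\eta^b,\qquad\Pr[\|\Pi u\|\le\eta/2]\le\eta^b. \tag{8}$$

For each radius $R$, independently partition $\mathbb R^b$ as follows. Let $\rho_R=8bR/\eta^2$. Draw centers with arrival times from a unit-rate Poisson process on $\mathbb R^b\times[0,\infty)$, and assign each point to the earliest center within distance $\rho_R$. Cells have diameter at most $2\rho_R$.

A ball $B(p,r)$ with $r<\rho_R$ lies in one cell whenever the earliest center in $B(p,\rho_R+r)$ belongs to $B(p,\rho_R-r)$. The probability that the ball is cut is therefore at most
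$$1-\Big(\frac{\rho_R-r}{\rho_R+r}\Big)^b\le\frac{2rb}{\rho_R}. \tag{9}$$

Let $f^R(x)$ list the cells that contain $\Pi x$ at all radii $R'\ge R$. This family is nested. Call $x$ safe at $R$ if none of these partitions cuts $B(\Pi x,2R/\eta)$.

(a) By (9), $x$ is unsafe with probability at most $\sum_{R'\ge R}\eta R/(2R')\le\eta$.

(b) If one of the points is safe and $f^R(x)\ne f^R(y)$, then $\|\Pi(x-y)\|>2R/\eta\ge(2/\eta)\|x-y\|$. The first bound in (8) applies.

(c) A collision implies $\|\Pi(x-y)\|\le16bR/\eta^2\le(\eta/2)cR<(\eta/2)\|x-y\|$. The second bound in (8) applies. □
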